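# A Short Proof of the Local Cubic Convergence of an Accelerated Smoothing Newton Method for Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tang, Zhou and Zhang proposed an accelerated smoothing Newton method (ASNM) for the weighted complementarity problem over a symmetric cone. Their main theorem assumes that the problem map satisfies a rank and monotonicity condition and has a locally Lipschitz derivative. It states that if the iterates accumulate at a point where the smoothed system is strongly semismooth and all its generalized Jacobians are nonsingular, then they converge to that point cubically, eventually with unit steps. We give a short proof of this theorem for the same algorithm under the same hypotheses. The local analysis consists of one inexact Newton inequality used three times. It needs no bound on the inverse of the matrix in the second Newton step, no preliminary proof of quadratic convergence and no separate rate estimates for the two branches of the method. Well-definedness and global convergence are also proved, from textbook facts on Euclidean Jordan algebras.

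**Keywords** Weighted complementarity problem · Smoothing Newton method · Inexact Newton method · Euclidean Jordan algebra · Cubic convergence

## 1 Introduction

The weighted complementarity problem (wCP) goes back to Potra [9], who used it to model and compute economic equilibria. Let $(\mathbf V,\langle\cdot,\cdot\rangle,\circ)$ be a Euclidean Jordan algebra with cone of squares $\mathbf K$. For a weight $w\in\mathbf K$ and a continuously differentiable map $F:\mathbf V\times\mathbf V\times\mathbf R^m\to\mathbf V\times\mathbf R^m$, the problem asks for $(x,s,y)$ with

$$\text{(wCP)}\qquad x\in\mathbf K,\quad s\in\mathbf K,\quad F(x,s,y)=0,\quad x\circ s=w. \tag{1}$$

The choice $w=0$ gives the complementarity problem over symmetric cones (e.g., [16]).

Smoothing Newton methods replace such a problem by an equation $\mathrm H(z)=0$ that is smooth as long as a parameter $\mu$ is positive. Qi, Sun and Zhou [10] included $\mu$ among the unknowns and obtained a quadratic rate under semismoothness and nonsingularity assumptions. Tang and Zhang [13] developed a nonmonotone method of this type for (1). For smooth equations with a nonsingular Lipschitz Jacobian, a second step with the same Jacobian raises the order of Newton's method to three [8]. Tang, Zhou and Zhang [15] brought this acceleration to (1) with their method ASNM. Reuse of derivatives has also been studied recently for a different, regularized semismooth Newton method [1].

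The main result of [15] is its Theorem 4. Suppose that $F$ satisfies a rank and monotonicity condition and that $F'$ is locally Lipschitz. Suppose also that the iterates have an accumulation point $z^*$ at which $\mathrm H$ is strongly semismooth and all elements of $\partial\mathrm H(z^*)$ are nonsingular. The theorem says that the iterates then converge to $z^*$, the step size is eventually one, and both errors and residuals decrease cubically.

The proof in [15] is the only earlier one known to us. It uses an error bound, for whose proof it refers to [14]. It introduces a second generalized Jacobian in order to bound the inverses of the matrices in the second Newton step, and it estimates the lengths of both steps. It proves a quadratic rate to obtain unit step sizes, and then derives the cubic rate separately for each of the two possible matrices.

In this paper, we replace that local analysis by the single inequality

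$$\|z'-z^*\|\le\kappa\big(\|\mathrm H(z)+\mathrm H'(z)(z'-z)\|+\|z-z^*\|^2\big).$$

Under the above hypotheses, it holds for $z$ near $z^*$ with $\mu>0$ and for *every* $z'$. Taking $z'=z$ gives the error bound. Applied to the first Newton step, it gives order two. Applied to the second step, regarded as an inexact Newton step for the true Jacobian at the intermediate point, it gives order three. Since $z'$ is unrestricted, nothing has to be known in advance about the length of the second step, so the inverse of its matrix never enters the estimate.

We also prove everything on which the local analysis depends. Nonsingularity of the Newton systems, for which [15] draws on results from [5, 13, 16], follows from one norm inequality. Termination of the line search follows from continuity, with no descent argument. Besides calculus, the only results we use without proof are the textbook facts (J1)–(J3) in Sect. 2.

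The tools are classical, and our contribution is the shorter route. The displayed inequality is the basic estimate of the semismooth Newton method of Qi and Sun [11], in the inexact setting of [3, 6]. Treating a perturbed Jacobian as a residual is a known device, studied systematically by Cătinaş [2]. Lemma 1 is a form of the positivity fact behind Yoshise's Lemma 2.6 in [16]. The passage to sums and differences in Theorem 1 is Minty's change of variables [7], which [15] uses for computational purposes. The invariants in Theorem 2 and the Armijo-type argument for Theorem 3 are condensed from [15].

Section 2 treats the reformulation and its Jacobians, and Sect. 3 states ASNM and shows that it is well defined. Global convergence is proved in Sect. 4 and the main theorem in Sect. 5. Section 6 concludes.

## 2 Reformulation of the wCP

The Jordan product is bilinear and commutative, has an identity $e$, and satisfies $\langle a\circ b,v\rangle=\langle a,b\circ v\rangle$. Thus each operator $\mathcal L_a:v\mapsto a\circ v$ is self-adjoint. We use the following standard facts; see [4, Sects. III.1 and III.2].

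- **(J1)** Every $b\in\mathbf V$ can be written as $\sum_i\sigma_ip_i$, where $\sigma_i\in\mathbf R$, $p_i^2=p_i\ne0$ and $p_i\circ p_j=0$ for $i\neq j$. One has $b\in\mathbf K$ exactly when all $\sigma_i\ge0$. Each $b\in\mathbf K$ has a unique square root $\sqrt b\in\mathbf K$, which is continuous in $b$.
- **(J2)** $\mathbf K$ is a closed convex cone, and $\langle a,b\rangle\ge0$ for all $a,b\in\mathbf K$.
- **(J3)** For $v\in\mathbf V$ and $a\in\mathbf K$, the element $Q_va:=2v\circ(v\circ a)-v^2\circ a$ lies in $\mathbf K$. (This is [4, Proposition III.2.2] for invertible $v$, and it extends to all $v$ by density.)

Write $z=(\mu,x,s,y)\in\mathbf Z:=\mathbf R\times\mathbf V\times\mathbf V\times\mathbf R^m$ and $\mathbf Z_+=\{z\in\mathbf Z:\mu>0\}$. Product spaces carry the product inner product. As in [15], put

$$\psi(\mu,x,s)=x+s-\sqrt{(x-s)^2+4w+4\mu^2e},\qquad \mathrm H(z)=\begin{pmatrix}\mu\\F(x,s,y)\\\psi(\mu,x,s)\end{pmatrix}. \tag{2}$$

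The map $\mathrm H$ is continuous. Its zeros are the points $(0,x,s,y)$ for which $(x,s,y)$ solves (1) [13, 15]; this motivates the method but is not used in the proofs. The standing assumption of [15] is the following.

**Assumption 1** At every $(x,s,y)$, the derivative $F'_y(x,s,y)$ has rank $m$, and

$$F'(x,s,y)(\Delta x,\Delta s,\Delta y)=0\ \Longrightarrow\ \langle\Delta x,\Delta s\rangle\ge0.$$

**Lemma 1** *Let $\mu>0$, $u\in\mathbf V$ and $c=\sqrt{u^2+4w+4\mu^2e}$. Then $\|u\circ v\|<\|c\circ v\|$ for all $v\neq0$.*

*Proof* We first check the known fact that $c\pm u\in\mathbf K$ (cf. [5, Proposition 8]). If $b=c-u\notin\mathbf K$, then (J1) gives $p=p^2\neq0$ and $\sigma<0$ with $b\circ p=\sigma p$. Since $c^2-u^2=(2c-b)\circ b$ and $\langle b,p\rangle=\langle b\circ p,p\rangle=\sigma\|p\|^2$, we get

$$\langle c^2-u^2,p\rangle=\sigma\langle 2c-b,p\rangle=2\sigma\langle c,p\rangle-\sigma^2\|p\|^2<0.$$

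This contradicts (J2), because $c^2-u^2\in\mathbf K$. Replacing $u$ by $-u$ gives $c+u\in\mathbf K$. Now the definition of $Q_v$, together with (J2) and (J3), yields

$$2\|c\circ v\|^2-2\|u\circ v\|^2=\langle Q_v(c+u),c-u\rangle+\langle v^2,4w+4\mu^2e\rangle\ge4\mu^2\|v\|^2.\qquad\square$$

In particular, $\mathcal L_c$ is invertible and $\|\mathcal L_u\mathcal L_c^{-1}\|<1$. The adjoint $D=\mathcal L_c^{-1}\mathcal L_u$ has the same norm. By the implicit function theorem applied to $c^2=u^2+4w+4\mu^2e$, the root $c$ is continuously differentiable in $(\mu,u)$ for $\mu>0$, with $c'_u=D$. Taking $u=x-s$, we see that $\mathrm H$ is continuously differentiable on $\mathbf Z_+$ and

$$\psi'_x=I-D,\qquad\psi'_s=I+D,\qquad\|D\|<1. \tag{3}$$

For $z,\hat z\in\mathbf Z_+$, the method uses the mixed Jacobian

$$\mathrm{J_H}(z,\hat z)=\begin{bmatrix}1&0&0&0\\0&F'_x(x,s,y)&F'_s(x,s,y)&F'_y(x,s,y)\\\psi'_\mu(\hat\mu,\hat x,\hat s)&\psi'_x(\hat\mu,\hat x,\hat s)&\psi'_s(\hat\mu,\hat x,\hat s)&0\end{bmatrix}.$$

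It is continuous in $(z,\hat z)$, and $\mathrm{J_H}(z,z)=\mathrm H'(z)$.

**Theorem 1** *Under Assumption 1, $\mathrm{J_H}(z,\hat z)$ is nonsingular for all $z,\hat z\in\mathbf Z_+$.*

*Proof* Let $(\Delta\mu,\Delta x,\Delta s,\Delta y)$ lie in the kernel. The first row gives $\Delta\mu=0$, and the second gives $\langle\Delta x,\Delta s\rangle\ge0$. With $D$ evaluated at $\hat z$, the third gives $\Delta x+\Delta s=D(\Delta x-\Delta s)$. Hence

$$\|\Delta x-\Delta s\|\le\|\Delta x+\Delta s\|\le\|D\|\,\|\Delta x-\Delta s\|,$$

and (3) forces $\Delta x=\Delta s=0$. The rank condition then gives $\Delta y=0$. $\square$

## 3 The Accelerated Smoothing Newton Method

Let $f(z)=\frac12\|\mathrm H(z)\|^2$ and $f_k=f(z^k)$, and let $h=(1,0,0,0)$ be the unit vector of the first component. The following is Algorithm 1 of [15], with the abbreviations $\beta_k$ and $B_k$ added.

**Algorithm 1 (ASNM)**

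**Step 0:** Fix $\delta,\tau\in(0,1)$, $\lambda,L>0$, $z^0\in\mathbf Z_+$ and $C_0>f_0$. Fix $\gamma\in(0,1)$ with $\gamma C_0^{3/2}<\mu_0$ and $\gamma\mu_0C_0^{1/2}<2$. Put $k=0$.

**Step 1:** Stop if $\mathrm H(z^k)=0$. Otherwise put $\beta_k=\gamma C_k^{3/2}$.

**Step 2:** Solve

$$\mathrm H'(z^k)\Delta\bar z^k=-\mathrm H(z^k)+\beta_kh \tag{4}$$

and put $\hat z^k=z^k+\Delta\bar z^k$. Stop if $\mathrm H(\hat z^k)=0$.

**Step 3:** If $\|\mathrm H(\hat z^k)\|>\lambda\min\{1,\|\mathrm H(z^k)\|\}$, put $\Delta\hat z^k=0$ and skip Step 4.

**Step 4:** Put $B_k=\mathrm H'(z^k)$ if

$$\|\psi'(\mu_k,x^k,s^k)-\psi'(\hat\mu_k,\hat x^k,\hat s^k)\|\le L\|(\mu_k,x^k,s^k)-(\hat\mu_k,\hat x^k,\hat s^k)\|, \tag{5}$$

and $B_k=\mathrm{J_H}(z^k,\hat z^k)$ otherwise. Solve

$$B_k\Delta\hat z^k=-\mathrm H(\hat z^k)+\beta_kh. \tag{6}$$

**Step 5:** Let $\alpha_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ with

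$$f(z^k+t\Delta\bar z^k+t^2\Delta\hat z^k)\le C_k-\tau t^2f_k^2. \tag{7}$$

**Step 6:** Put

$$z^{k+1}=z^k+\alpha_k\Delta\bar z^k+\alpha_k^2\Delta\hat z^k,\qquad C_{k+1}=\frac{(C_k+1)f_{k+1}}{f_{k+1}+1}. \tag{8}$$

Increase $k$ by one and return to Step 1.

**Theorem 2** *Under Assumption 1, ASNM generates an infinite sequence, and for all $k\ge0$,*

$$0<\beta_k\le\mu_k\le\mu_0,\qquad 0<f_k<C_k\le C_0, \tag{9}$$

$$\tau\alpha_k^2f_k^2\le(1+C_0)(C_k-C_{k+1}),\qquad C_{k+1}\le(1+C_0)f_{k+1}. \tag{10}$$

*Proof* Step 0 gives (9) for $k=0$. Assume (9) for some $k$. By Theorem 1, (4) has a unique solution, and its first row gives $\hat\mu_k=\beta_k>0$. So neither stopping test is met, and (6) is uniquely solvable too. The $\mu$-component of $\Delta\hat z^k$ is zero, by Step 3 or by the first row of (6). As $t\to0$, the two sides of (7) tend to $f_k$ and $C_k>f_k$, so $\alpha_k$ exists.

We now have $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\beta_k\in[\beta_k,\mu_0]$. Hence $f_{k+1}>0$, while $f_{k+1}<C_k$ by (7). By (8), $C_{k+1}$ is the mean of $C_k$ and $f_{k+1}$ with positive weights $f_{k+1}$ and $1$. Thus $f_{k+1}<C_{k+1}<C_k$ and $0<\beta_{k+1}<\beta_k$, which gives (9) for $k+1$. Finally, (7) and (8) yield

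$$\tau\alpha_k^2f_k^2\le C_k-f_{k+1}=(1+f_{k+1})(C_k-C_{k+1}),\qquad C_{k+1}\le(1+C_k)f_{k+1},$$

and (10) follows. $\square$

## 4 Global Convergence

**Theorem 3** *Under Assumption 1, every accumulation point $z^*$ of the sequence $\{z^k\}$ generated by ASNM satisfies $\mathrm H(z^*)=0$.*

*Proof* The sequence $\{C_k\}$ decreases to a limit $C^*$, and $f(z^*)\le C^*$ by (9). It suffices to rule out $C^*>0$. In that case, the second inequality in (10) keeps $f_k$ away from zero, so the first gives $\alpha_k\to0$. Moreover, $\mu^*\ge\beta^*:=\gamma(C^*)^{3/2}>0$ by (9).

Take a subsequence along which $z^k\to z^*$. By Theorem 1 and continuity, $\Delta\bar z^k$ tends to the solution $d$ of $\mathrm H'(z^*)d=-\mathrm H(z^*)+\beta^*h$. The point $z^*+d$ has first component $\beta^*$ and so lies in $\mathbf Z_+$. Both candidates for $B_k$ therefore have nonsingular limits. Hence $\Delta\hat z^k$ is bounded along the subsequence, and we may assume that it tends to some $\hat d$.

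Since $\alpha_k\to0$, each fixed $t\in\{1,\delta,\delta^2,\dots\}$ violates (7) for all large $k$. In the limit,

$$\varphi(t):=f(z^*+td+t^2\hat d)\ge C^*-\tau t^2f(z^*)^2.$$

The function $\varphi$ is differentiable at $0$ and $\varphi(0)\le C^*$. Letting $t=\delta^l\to0$ thus gives $f(z^*)=C^*$ and $\varphi'(0)\ge0$. But by (9) and Step 0,

$$\varphi'(0)=\langle\mathrm H(z^*),\mathrm H'(z^*)d\rangle=-2C^*+\mu^*\beta^*\le-C^*\big(2-\gamma\mu_0C_0^{1/2}\big)<0,$$

a contradiction. $\square$

## 5 Local Cubic Convergence

We need only two parts of the definition of strong semismoothness of $\mathrm H$ at $z^*$ [11, 12]: $\mathrm H$ is Lipschitz near $z^*$, and

$$\|\mathrm H(z)-\mathrm H(z^*)-\mathrm H'(z)(z-z^*)\|=O(\|z-z^*\|^2) \tag{11}$$

as $z\to z^*$ through points of differentiability. Clarke's generalized Jacobian $\partial\mathrm H(z^*)$ is the convex hull of the limits of $\mathrm H'(z)$ along sequences of such points tending to $z^*$.

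**Lemma 2** *Let $\mathrm H(z^*)=0$, let $\mathrm H$ be strongly semismooth at $z^*$, and let every $V\in\partial\mathrm H(z^*)$ be nonsingular. Then there is $\kappa>0$ such that, for all $z\in\mathbf Z_+$ near $z^*$ and all $z'\in\mathbf Z$,*

$$\|z'-z^*\|\le\kappa\big(\|\mathrm H(z)+\mathrm H'(z)(z'-z)\|+\|z-z^*\|^2\big). \tag{12}$$

*Proof* There is $M>0$ with $\|v\|\le M\|\mathrm H'(z)v\|$ for all $v$ and all $z\in\mathbf Z_+$ near $z^*$. Otherwise $\mathrm H'(z_j)v_j\to0$ for some unit vectors $v_j$ and some points $z_j\to z^*$ in $\mathbf Z_+$. The Lipschitz property bounds $\mathrm H'(z_j)$, so a subsequence would converge to a singular element of $\partial\mathrm H(z^*)$. Now take $v=z'-z^*$, write

$$\mathrm H'(z)(z'-z^*)=\big[\mathrm H(z)+\mathrm H'(z)(z'-z)\big]-\big[\mathrm H(z)-\mathrm H'(z)(z-z^*)\big],$$

and apply (11) to the last bracket. $\square$

We can now prove the main theorem of [15].

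**Theorem 4** *Under Assumption 1, let $\{z^k\}$ be generated by ASNM and have $z^*$ as an accumulation point. Assume that $F'$ is locally Lipschitz, that $\mathrm H$ is strongly semismooth at $z^*$, and that every $V\in\partial\mathrm H(z^*)$ is nonsingular. Then $z^k\to z^*$, and whenever $z^k$ is close enough to $z^*$,*

$$z^{k+1}=z^k+\Delta\bar z^k+\Delta\hat z^k, \tag{13}$$

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^3),\qquad\|\mathrm H(z^{k+1})\|=O(\|\mathrm H(z^k)\|^3). \tag{14}$$

*Proof* By Theorem 3, $\mathrm H(z^*)=0$. So Lemma 2 applies, and $\|\mathrm H(z)\|=O(\|z-z^*\|)$ near $z^*$. Consider an index $k$ for which $\varepsilon:=\|z^k-z^*\|$ is small. No iterate equals $z^*$, because $\mu_k>0=\mu^*$. Thus $\varepsilon>0$, and small $\varepsilon$ forces $k\ge1$. All constants and smallness thresholds below are independent of $k$.

First, apply (12) with $z=z'=z^k$. This gives $\varepsilon\le\kappa\|\mathrm H(z^k)\|+\kappa\varepsilon^2$, so

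$$\varepsilon\le2\kappa\|\mathrm H(z^k)\|. \tag{15}$$

Also, $C_k\le(1+C_0)f_k=O(\varepsilon^2)$ by (10), and hence $\beta_k=O(\varepsilon^3)$.

Second, apply (12) with $z=z^k$ and $z'=\hat z^k$. By (4),

$$\|\hat z^k-z^*\|\le\kappa(\beta_k+\varepsilon^2)=O(\varepsilon^2). \tag{16}$$

So $\|\mathrm H(\hat z^k)\|=O(\varepsilon^2)$, and by (15) Step 4 is not skipped. Consider the block rows of $\mathrm H'(\hat z^k)-B_k$. The first is zero. The second is $O(\|\hat z^k-z^k\|)$ because $F'$ is locally Lipschitz. The third is either zero or bounded by (5). Therefore

$$\|\mathrm H'(\hat z^k)-B_k\|=O(\|\hat z^k-z^k\|)=O(\varepsilon). \tag{17}$$

Third, apply (12) with $z=\hat z^k\in\mathbf Z_+$ and $z'=z^+:=\hat z^k+\Delta\hat z^k$. Put $\varepsilon_+=\|z^+-z^*\|$. By (6),

$$\mathrm H(\hat z^k)+\mathrm H'(\hat z^k)\Delta\hat z^k=\beta_kh+\big(\mathrm H'(\hat z^k)-B_k\big)\Delta\hat z^k,$$

and $\|\Delta\hat z^k\|\le\varepsilon_++\|\hat z^k-z^*\|$ by the triangle inequality. With (16) and (17), we obtain

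$$\varepsilon_+\le O(\varepsilon^3)+O(\varepsilon)\,(\varepsilon_++\varepsilon^2)+O(\varepsilon^4).$$

For small $\varepsilon$, the coefficient of $\varepsilon_+$ on the right is at most $1/2$. Hence $\varepsilon_+=O(\varepsilon^3)$.

It follows that $f(z^+)+\tau f_k^2=O(\varepsilon^4)$, whereas $C_k>f_k\ge\varepsilon^2/(8\kappa^2)$ by (9) and (15). So $t=1$ satisfies (7), and $z^{k+1}=z^+$. This proves (13) and the first estimate in (14). The second follows from $\|\mathrm H(z^+)\|=O(\varepsilon^3)$ and (15).

Finally, by (14) there is $\rho>0$ such that $\|z^k-z^*\|\le\rho$ implies $\|z^{k+1}-z^*\|\le\frac12\|z^k-z^*\|$. Some iterate lies within $\rho$ of the accumulation point $z^*$, so the whole sequence converges to $z^*$. $\square$

## 6 Conclusions

We have reproved the cubic convergence theorem of Tang, Zhou and Zhang [15], with its algorithm and hypotheses unchanged, for every Euclidean Jordan algebra and every weight $w\in\mathbf K$. The error bound and the orders of both Newton steps are instances of the one inequality (12). The local argument uses the matrix of the second step only through the estimate (17), which the test (5) secures in either branch. The cubic estimate is obtained for the trial point directly, and the unit step size and the convergence of the whole sequence follow from it.
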